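# THE BOREL CLASS OF FENCHEL DUALITY FOR SERIES OF HINGE AND DEFINABLE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng extended Fenchel duality to infinite sums of convex functions. We determine how complicated their dual problem can be for two kinds of sequences of functions on $\mathbb R^n$, $n\ge2$. For hinge functions, the set of linear perturbations at which duality holds with attainment has Baire class at most $\lfloor (n+1)/3\rfloor+1$. For functions that are semialgebraic, or definable in one o-minimal structure, the bound is $\lfloor (n+1)/2\rfloor+1$. Both bounds are attained, the second by polyhedral functions. For $n\ge3$, the sharp bounds for the dual value are $\lfloor n/3\rfloor+1$ and $\lfloor n/2\rfloor+1$, respectively. An application concerns KKT conditions with multipliers in $[0,1]$.

**Key words.** Fenchel duality, infinite sums, Baire class, o-minimal structure, semi-infinite programming.

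**AMS subject classifications.** Primary, 90C34, 90C46; Secondary, 03E15, 03C64, 52A20

## 1. Introduction.

Let $f,f_1,f_2,\dots$ be proper lower semicontinuous convex functions on $\mathbb R^n$ with $f=\sum_i f_i$, the sum being unconditional. The duality theory of Li and Ng [7] concerns the three objects

$$S={\sum_i}^*\operatorname{epi}f_i^*,\qquad \varphi(x^*)=\inf\Big\{\sum_i f_i^*(x_i^*):{\sum_i}^*x_i^*=x^*\Big\},$$

$$E=\{x^*\in\operatorname{dom}f^*:\ f^*(x^*)=\varphi(x^*)\text{ and the infimum is attained}\}.$$

In $\mathbb R^n$ the starred sums are the absolutely convergent ones. Thus $-\varphi(x^*)$ is the dual value for the minimization of $f-x^*$, and $E$ records where Fenchel duality holds.

Li and Ng prove that $E=\operatorname{dom}f^*$ exactly when $S=\operatorname{epi}f^*$, and that $\overline S=\operatorname{epi}f^*$ for nonnegative summands [7, Theorems 3.2 and 4.3]. Their Corollary 4.5 removes the closure for a class containing the *hinge functions*

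$$f_i(x)=\max\{\langle a_i,x\rangle+r_i,\,0\},\tag{1.1}$$

provided that $\sum_i(\|a_i\|+|r_i|)<\infty$. One may ask whether, without such a condition, $S$, $\varphi$ and $E$ can still be described by a fixed number of limiting operations.

We show that they cannot, even for (1.1), and we find the exact number in each dimension. The largest possible Baire classes are as follows (Theorems 3.5 and 4.6).

| Summands | $\varphi$ $(n\ge3)$ | $S$ and $E$ $(n\ge2)$ |
|---|---|---|
| hinge functions | $\lfloor n/3\rfloor+1$ | $\lfloor (n+1)/3\rfloor+1$ |
| polyhedral, semialgebraic, or definable in one o-minimal structure | $\lfloor n/2\rfloor+1$ | $\lfloor (n+1)/2\rfloor+1$ |

In all the extremal examples, $\operatorname{dom}f$ has nonempty interior and each $f_i$ is a nonnegative maximum of at most four affine functions. Every finite subfamily therefore gives a linear program with exact duality. The complexity comes entirely from the summation.

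Work following [7] has mainly sought hypotheses or corrections that restore a formula. Vallée and Zălinescu [11] treat subdifferentials and conjugates of series through interior points, and show with exponential functions that the sum rule can fail at the boundary. Correa, Hantoute and Pérez-Aros [2] give qualification-free formulas for integral functions. Other duals for infinite problems appear in [3, 5]. Here we measure the uncorrected sum itself.

Our upper bounds use repeated passage to faces, an idea familiar from Olech's work on unbounded vector measures [8] and from facial reduction [1]. The additional point is a count: a step that raises the class lowers the dimension by at least two for definable data, and by at least three for hinge functions. The examples realize, at precisely this cost, the topological version of the jump operator of recursion theory.

## 2. Preliminaries.

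All topological spaces below are separable and metrizable. As usual, $\Sigma^0_1$ denotes the open sets, $\Pi^0_m$ the complements of $\Sigma^0_m$ sets, and $\Sigma^0_{m+1}$ the countable unions of $\Pi^0_m$ sets.

A map has *class* $a\ge0$ if preimages of open sets are $\Sigma^0_{a+1}$. A set has class $a$ if it and its complement are $\Sigma^0_{a+1}$. Thus "class $a$" always means "at most $a$". Constant maps are also said to have class $-1$. The extended-real functions of class $a$ are the $a$-fold iterated pointwise limits of continuous ones.

**Lemma 2.1** (cf. [6, Sections 22 and 24]).

(i) *Under a map of class $a\ge0$, the preimage of a $\Sigma^0_m$ set is $\Sigma^0_{a+m}$. Hence nonnegative classes add under composition. Forming countable tuples preserves the class, and a pointwise limit raises it by at most one. Lower semicontinuous functions have class $1$.*

(ii) *A map has class $a$ if its domain is covered by countably many $\Sigma^0_{a+1}$ sets on each of which it has class $a$.*

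(iii) *For every $m\ge1$, the Cantor set has a $\Pi^0_m$ subset that is not $\Sigma^0_m$.*

We give the closed subsets of a Euclidean space the Painlevé–Kuratowski topology, in which convergence means convergence of the distance functions at all rational points. On nonempty convex sets, nearest points depend continuously on the set. On convex sets containing $0$, intersection with a closed ball centered at $0$ is continuous into the Hausdorff metric. An increasing sequence converges to the closure of its union. See [10, Chapter 4] for these facts. The support function $\sigma_D(u)$ is lower semicontinuous in $(D,u)$.

The word *definable* refers to a fixed o-minimal expansion of the real field, with parameters allowed. The semialgebraic sets are the basic example.

**Lemma 2.2.** *Given countably many definable functions on $\mathbb R^p$, there is a countable cover of $\mathbb R^p$ by $G_\delta$ sets on each of which all the functions are continuous.*

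*Proof.* We cover an arbitrary definable set $Y$, by induction on $\dim Y$. By cell decomposition [4, Chapters 3 and 4], definable sets are $G_\delta$, and the discontinuities of the $j$th function restricted to $Y$ form a definable set $Y_j$ of smaller dimension. Take $Y\setminus\bigcup_jY_j$ together with the covers of the sets $Y_j$. □

A *system* is a sequence $K=(K_i)$ of closed convex, possibly empty, subsets of a Euclidean space. Its sum is the convex set

$$S(K)=\Big\{\sum_iw_i:\ w_i\in K_i,\ \sum_i\|w_i\|<\infty\Big\}.$$

A *system of segments* has all its terms of the form $[0,w_i]$. The face of $K_i$ exposed by a functional $\xi$ is $\{w\in K_i:\langle\xi,w\rangle\ge\sigma_{K_i}(\xi)\}$. Termwise comparison gives the following fact.

**Lemma 2.3.** *Suppose that $0\in K_i$ for all $i$ and $\langle\xi,w\rangle\ge\sum_i\sigma_{K_i}(\xi)$. Then $w\in S(K)$ if and only if $w$ belongs to the sum of the faces exposed by $\xi$.*

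For a system in $\mathbb R^N\times\mathbb R$, let $\pi$ be the projection onto $\mathbb R^N$, let $R=\{0\}\times[0,\infty)$, and put

$$v_K(y)=\inf\{r:(y,r)\in S(K)\},\qquad L(K)=\operatorname{span}\bigcup_i\pi(K_i-K_i),\qquad\dim K=\dim L(K).$$

For $u\in\mathbb R^N$, the system of faces exposed by $(u,0)$ is denoted by $K^u$. Membership in a sum is a special case of a value problem:

$$v_{(K_i\times\{0\})_i}=\delta_{S(K)}.\tag{2.1}$$

Return to the family $\{f,f_i\}$ and fix $x_0\in\operatorname{dom}f$. For an absolutely summable sequence $(x_i^*)$, the numbers $f_i^*(x_i^*)$ have the summable lower bounds $\langle x_i^*,x_0\rangle-f_i(x_0)$. Consequently, with $K_i=\operatorname{epi}f_i^*$,

$$S=S(K)\subseteq\operatorname{epi}f^*,\qquad\varphi=v_K,\qquad E=\{y\in\operatorname{dom}f^*:(y,f^*(y))\in S\}.\tag{2.2}$$

**Remark 2.1.** For hinge functions, $\operatorname{epi}f_i^*=[0,(a_i,-r_i)]+R$. Suppose that the terms $\lambda_i(a_i,-r_i)+(0,\rho_i)$, with $\lambda_i\in[0,1]$ and $\rho_i\ge0$, are absolutely summable. Since

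$$\lambda_i\langle a_i,x_0\rangle-f_i(x_0)\le-\lambda_ir_i\le-\lambda_ir_i+\rho_i,$$

the two parts are separately absolutely summable. Hence (2.2) also holds for the system of segments consisting of the $[0,(a_i,-r_i)]$ and infinitely many copies of $[0,(0,1)]$.

## 3. Upper Bounds for the Class.

We first estimate the cost of choosing a normal vector.

**Lemma 3.1.** *Let $a\ge0$. Let $t\mapsto K(t)$ be a map of class $a-1$ from a space $T$ to systems in $\mathbb R^N\times\mathbb R$, with $0\in K_i(t)$ and $\dim K(t)\le e$. Let $y:T\to\mathbb R^N$ have class $a$, and put $D=\overline{\pi S(K)}$.*

(i) *The sets $\{t:y\notin D\}$ and $\{t:y\in\operatorname{ri}D\}$ are $\Sigma^0_{a+2}$, and $v_K(y)$ has class $a+1$ on each.*

(ii) *The remaining points are covered by countably many sets $T'$, each carrying a map $u:T'\to\mathbb R^N$ such that $S(K)$ and $S(K^u)$ have the same fiber over $y$. Each pair $(T',u)$ is of one of two kinds:*

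- ($\alpha$) *$T'$ is $\Sigma^0_{a+2}$, $u$ has class $a-1$, and $\dim K^u\le e-1$;*
- ($\beta$) *$e\ge2$, $T'$ is $\Sigma^0_{a+3}$, $u$ has class $a$, and $\dim K^u\le e-2$.*

*Proof.* Let $B$ be the closed unit ball and put $Q_m=\sum_{i\le m}(K_i\cap mB)$. These compact sets have class $a-1$ in $t$, and their increasing union is dense in $S(K)$. Therefore $D$ and $C=\overline{S(K)+R}$ have class $a$.

(i) The condition $y\notin D$ is open in $(D,y)$, and it implies $v_K(y)=+\infty$. The condition $y\in\operatorname{ri}D$ says that $y\in D$ and, for some $l\in\mathbb N$,

$$y-(z-y)/l\in D\quad\text{whenever }z\in D,\ \|z-y\|<1.$$

It is therefore $F_\sigma$ in $(D,y)$. When it holds, the fiber over $y$ meets $\operatorname{ri}C\subseteq S(K)+R$. By [9, Theorems 6.1, 6.3 and 6.6], $v_K(y)=\inf\{r:(y,r)\in C\}$. Since $C+R=C$, this is a lower semicontinuous function of $(C,y)$.

(ii) Put $\mathcal N=\{u:\sigma_D(u)\le\langle u,y\rangle\}$, which has closed graph in $(D,y)$. We have $\sigma_D=\sum_i\sigma_{\pi K_i}$, so Lemma 2.3 gives the equality of fibers for every $u\in\mathcal N$.

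For $m\in\mathbb N$ and rational $q\in\mathbb R^N$, let $u_{m,q}$ be $q$ minus its nearest point in $\pi Q_m$. The set where $u_{m,q}\in\mathcal N$ and $u_{m,q}\not\perp\pi Q_m$ is of kind ($\alpha$), because $L(K^u)\subseteq L(K)\cap u^\perp$.

Suppose $e\ge2$, and let $\Delta$ be a simplex, of any dimension, with rational vertices. The pairs $(D,y)$ for which $\mathcal N\cap\Delta$ is a singleton $\{u_\Delta\}$ form a $G_\delta$ set, on which $u_\Delta$ is continuous. Also, the condition $\dim K^u\ge e-1$ is $F_\sigma$ in $(K,u)$. Indeed, the faces have closed graphs, so the condition becomes closed once we fix the indices of $e-1$ witnessing pairs of points, a bound on their norms, and a positive lower bound on the Gram determinant of their projected differences. Thus the set of $t$ where $u_\Delta$ exists and $\dim K^{u_\Delta}\le e-2$ is $\Pi^0_{a+2}$, and is of kind ($\beta$).

It remains to check the covering. Fix $t$ with $y\in D\setminus\operatorname{ri}D$, and write $L=L(K)=\operatorname{span}D$. There is a point $u_0\in\operatorname{ri}\mathcal N\setminus L^\perp$. Take a simplex centered at $u_0$, orthogonal to $\operatorname{span}\mathcal N$ and of complementary dimension. A small rational perturbation $\Delta$ meets $\mathcal N$ in exactly one point $u\notin L^\perp$. If $\dim K^u\le e-2$, then $t$ is covered.

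Otherwise $\dim K^u=e-1$ and $\dim L=e$. For large $m$, the set $\pi Q_m$ spans $L$, and its face $F$ exposed by $u$ has dimension $e-1$. Let $u_L$ be the orthogonal projection of $u$ onto $L$. The set

$$\operatorname{ri}F+(0,\infty)u_L+L^\perp$$

is open, so it contains a rational point $q$. Then $u_{m,q}\in(0,\infty)u_L+L^\perp\subseteq\mathcal N\setminus L^\perp$, and $t$ lies in a set of kind ($\alpha$). □

**Proposition 3.2.** *Let $K(\theta)$, $\theta\in\mathbb R^p$, be systems such that each $\theta\mapsto K_i(\theta)$ has a definable graph. Suppose that $a\ge0$, $\theta(t)$ has class $a-1$, $y(t)$ has class $a$, and $\dim K(\theta(t))\le e$. Then $v_{K(\theta(t))}(y(t))$ has class $a+\lfloor e/2\rfloor+1$.*

*Proof.* We use induction on $e$, simultaneously for all other data. By Lemma 2.1(ii), we may work separately on countably many $\Sigma^0_{a+\lfloor e/2\rfloor+2}$ sets.

Apply Lemma 2.2 to the functions $1/(1+\operatorname{dist}(q,K_i(\theta)))$ with $q$ rational. We may then assume that $t\mapsto K(\theta(t))$ has class $a-1$. Outside the $\Sigma^0_{a+1}$ set where $\sum_i\operatorname{dist}(0,K_i)<\infty$, the value is $+\infty$. On that set, subtract from each $K_i$ its point of least norm. This preserves definability, and changes $y$ and the value by finite functions of class $a$. So we may assume that $0\in K_i$.

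Now apply Lemma 3.1. Part (i) handles the exterior and the relative interior, and settles the case $e=0$. The faces $K_i^u(\theta)$ are definable in $(\theta,u)$. On a set of kind ($\alpha$), use the induction hypothesis with $(a,e-1)$. On a set of kind ($\beta$), use it with $(a+1,e-2)$. Both give the asserted class. □

For segments, a step that lowers the dimension by two costs nothing. Let $K_i=[0,w_i]$ and $a_i=\pi w_i$, and define

$$U=\Big\{u\in L(K):\sum_{\langle u,a_i\rangle>0}\|w_i\|<\infty\Big\},\qquad P(u)=\sum_{\langle u,a_i\rangle>0}w_i\quad(u\in U).$$

The set $U$ is a convex cone. It is $F_\sigma$ because the series defining it is lower semicontinuous in $u$.

**Lemma 3.3.** *Let $K$ be a system of segments with $\dim K=e$. Then $\mathbb R^N$ is covered by countably many $\Sigma^0_3$ sets, on each of which either $S(K^u)$ is empty or*

$$S(K^u)=p(u)+S(K').$$

*Here $K'$ is a fixed system of segments with $\dim K'=\dim K^u$, the map $p$ has class $1$, and $p$ is continuous if $\dim K'\ge e-2$.*

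*Proof.* Projecting $u$ onto $L(K)$, we may assume that $N=e$. There are countably many subspaces $M$ spanned by subsets of $\{a_i\}$. The $G_\delta$ sets

$$W_M=\{u:\ \text{for all }i,\ \langle u,a_i\rangle=0\iff a_i\in M\}$$

cover $\mathbb R^e$. On $W_M\setminus U$ the sum $S(K^u)$ is empty. On $W_M\cap U$ it equals $P(u)+S(K')$, where $K'$ retains the segments with $a_i\in M$ and replaces the others by $\{0\}$. Each term of $P$ is locally constant on $W_M$, so $P$ has class $1$ there.

If $\dim M\ge e-2$, the convex cone $U\cap M^\perp$ lies in a plane. It is therefore a countable union of closed cones, each generated by two of its elements $u',u''$. On such a cone, $P$ involves only those $w_i$ with $\langle u',a_i\rangle>0$ or $\langle u'',a_i\rangle>0$. These are absolutely summable, so the series for $P$ converges uniformly there. □

**Proposition 3.4.** *If $K$ is a system of segments and $\dim K=e$, then $v_K$ has class $\lfloor e/3\rfloor+1$.*

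*Proof.* We may assume that $N=e$. An extended-real convex function on a line has at most two discontinuities, so the case $e\le1$ is clear.

Let $e=2$. The function $v_K$ is continuous off the boundary of $D=\overline{\pi S(K)}$. Cover the unit circle by the at most two of its points on the boundary of $U$, and by countably many compact arcs. Choose each arc either disjoint from $U$, or inside the interior of a cone generated by some $u',u''\in U$. The points of $D$ having a normal in a given member of this cover form a closed set. We check that $v_K$ has class $1$ on each such set.

For a single normal, the set lies in a line. For an arc disjoint from $U$, we have $v_K=+\infty$ by Lemma 2.3. For an arc of the last type, a representation can use only segments with $a_i=0$, $\langle u',a_i\rangle>0$ or $\langle u'',a_i\rangle>0$. The sum of these segments is a vertical interval plus a compact set, so its value function is lower semicontinuous. Lemma 2.1(ii) now gives class $1$.

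For $e\ge3$, use induction. Pieces of class $\Sigma^0_3$ are now allowed. By Lemma 3.1 with $a=0$ and Lemma 3.3, it suffices to treat pieces on which

$$v_K(y)=r(y)+v_{K'}(y-z(y)),\qquad \dim K'<e.$$

Either $(z,r)$ is continuous, or it has class $1$ and $\dim K'\le e-3$. In both cases the induction hypothesis gives the result. □

**Theorem 3.5.** *Let $n\ge2$, and let $\{f,f_i\}$ be as in Section 1. Put $c=3$ if all $f_i$ are hinge functions, or $c=2$ if all $f_i$ are definable. Then $\varphi$ has class $\lfloor n/c\rfloor+1$, and $S$ and $E$ have class $\lfloor(n+1)/c\rfloor+1$.*

*Proof.* Conjugation preserves definability. The assertions about $\varphi$ and $S$ thus follow from Propositions 3.2 and 3.4, together with (2.1), (2.2) and Remark 2.1.

For $E$, direct substitution of $f^*$ would lose one class. We avoid this by proving the following claim by induction on $e$.

*Let $K$ be a fixed system of definable sets ($c=2$) or of segments ($c=3$), with $\dim K\le e$. Let $y(t)$ be continuous, and let $\rho(t)\le v_K(y(t))$ be real-valued of class $1$. Then $\{t:(y,\rho)\in S(K)\}$ has class $\max\{2,\lfloor(e+1)/c\rfloor+1\}$.*

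We may assume that $S(K)\neq\emptyset$, that $\dim K=e$, and, after a translation, that $0\in K_i$. Apply Lemma 3.1 with $a=0$. All its pieces are $\Sigma^0_3$.

There is nothing to prove where $y\notin D$. If $y(t)\in\operatorname{ri}D$ for some $t$, then the convex function $v_K$ is finite and continuous on $\operatorname{ri}D$. On this piece our set is

$$\{\rho=v_K(y)\}\cap\{(y,v_K(y))\in S(K)\}.$$

The first set is $G_\delta$. The second has class $\lfloor(e+1)/c\rfloor+1$, because the system in (2.1) has dimension at most $e+1$.

Let $c=2$. On a piece of kind ($\alpha$), the vector $u$ is constant and the induction hypothesis applies. On a piece of kind ($\beta$), apply Proposition 3.2 and (2.1) to $K^u$, with $a=1$ and target $(y,\rho)$. The resulting class is $2+\lfloor(e-1)/2\rfloor$, as required.

Let $c=3$. Subdivide both kinds of pieces by Lemma 3.3. If $p$ is continuous, apply the induction hypothesis to $K'$ and $(y,\rho)-p(u)$. Otherwise $\dim K'\le e-3$. Composing $S(K')$ with this class $1$ target gives class $2+\lfloor(e-2)/3\rfloor$, again as required.

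This proves the claim. Apply it to $y\mapsto(y,f^*(y))$ on the $F_\sigma$ set $\operatorname{dom}f^*$, noting that $\lfloor(n+1)/c\rfloor+1\ge2$. □

## 4. Sharpness of the Bounds.

Let $\mathfrak C$ be the Cantor set of points $t=\sum_l2t_l3^{-l}$, with digits $t_l\in\{0,1\}$. Write $I_m(t)$ for its construction interval of length $3^{-m}$ containing $t$, and $c_I$ for the midpoint of an interval $I$.

Partition $\mathbb N$ into infinite sets $\Lambda_1,\Lambda_2,\dots$. Define $J:\mathfrak C\to\mathfrak C$ by letting the $k$th digit of $J(t)$ be $1$ exactly when $t_l=0$ for some $l\in\Lambda_k$. Define $J_m$ in the same way, using only $l\le m$. Then $J_m$ depends on the first $m$ digits, $J_0=0$, and $J_m\uparrow J$. Using the iterates of $J$, put

$$A_j=\{t\in\mathfrak C:J^j(t)=1\}\qquad(j\ge1).$$

The next lemma records standard properties of the jump.

**Lemma 4.1.** *The set $A_j$ is dense in $\mathfrak C$. It is $\Pi^0_{j+1}$ but not $\Sigma^0_{j+1}$.*

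*Proof.* Prescribing finitely many digits of $t$ can only force finitely many digits of $J(t)$ to be $1$. So the image of any nonempty open set contains a neighborhood of $1$. Iteration gives density. Since $J$ has class $1$, the set $A_j$ is $\Pi^0_{j+1}$.

Let $\Sigma^0_0$ mean clopen. We claim that, for any sequence of $\Sigma^0_j$ sets $B_k\subseteq\mathfrak C$, there is a continuous $h:\mathfrak C\to\mathfrak C$ such that the $k$th digit of $J^j(h(t))$ is $1$ exactly on $B_k$. This is clear for $j=0$. For the inductive step, write $B_k=\bigcup_{l\in\Lambda_k}(\mathfrak C\setminus B'_l)$ with $B'_l\in\Sigma^0_{j-1}$, and use the map supplied for $(B_l')$. Thus $h^{-1}(A_j)=\bigcap_kB_k$ can be any $\Pi^0_{j+1}$ set. Apply Lemma 2.1(iii). □

For $c\in\{2,3\}$, identify $\mathbb R^c$ with the polynomials in $s$ of degree less than $c$. Let $\mathrm{ev}_t$ denote evaluation at $t$.

**Definition.** A *model of rank $j$* in $\mathbb R^d=\mathbb R^c\times\mathbb R^{d-c}$ consists of a system $K$ and a Lipschitz map $w:\mathfrak C\to\mathbb R^d$ satisfying (M1)–(M3) below. If $c=3$, we require $K$ to be a system of segments. If $c=2$, we require each $K_i$ to be the convex hull of $0$ and at most three other points.

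(M1) $\sum_i\sigma_{K_i}(\mathrm{ev}_t,0)=\langle(\mathrm{ev}_t,0),w(t)\rangle$ for all $t\in\mathfrak C$.

(M2) $w(t)\in S(K)$ if and only if $t\in A_j$.

(M3) There is an open set $V$ of functionals, one of which has first component $\mathrm{ev}_3$, such that for every $\xi\in V$ we have $\sum_i\sigma_{K_i}(\xi)<\infty$ and $\langle\xi,w(\cdot)\rangle$ is nondecreasing.

We use two families of polynomials. For a bounded gap $(\alpha,\beta)$ of $\mathfrak C$, and for a construction interval $I$ of length $3^{-m}$, $m\ge1$, put

$$\ell_{\alpha\beta}(s)=(\beta-\alpha)(2s-\alpha-\beta),\qquad b_I(s)=9^{-m}-(s-c_I)^2.$$

None of them vanishes on $\mathfrak C$. For $t\in\mathfrak C$, we have $\ell_{\alpha\beta}(t)>0$ exactly when $\beta\le t$, and $b_I(t)>0$ exactly when $t\in I$. The $\ell_{\alpha\beta}$ are absolutely summable. As $\mathfrak C$ has measure zero,

$$\sum_{\beta\le t}\ell_{\alpha\beta}=\gamma_t,\qquad\text{where }\gamma_t(s)=2ts-t^2.\tag{4.1}$$

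The function $t\mapsto\gamma_t(3)$ has slope at least $4$ on $[0,1]$. The $b_I$ are bounded and satisfy $b_I(3)<-3$. Hence we can fix $\epsilon_0>0$ and an open neighborhood $V_0$ of $\mathrm{ev}_3$ such that, for all $\xi\in V_0$,

$$\langle\xi,\gamma_t+h(t)\rangle\text{ is nondecreasing in }t\text{ whenever }h\text{ is }\epsilon_0\text{-Lipschitz},\tag{4.2}$$

and, when $c=3$, also $\langle\xi,b_I\rangle<0$ for all $I$.

The next lemma lets a single system imitate a system that depends on $t$.

**Lemma 4.2.** *Let $P_1,P_2,\dots$ be locally constant maps on $\mathfrak C$ whose values are points of $\mathbb R^d$ if $c=3$, and points or segments if $c=2$. There are a system $H$ in $\mathbb R^c\times\mathbb R^d$, of the form required in a model, and an $\epsilon_0$-Lipschitz map $h$, such that $z(t)=\gamma_t+h(t)$ has the following properties.*

(i) *For $t\in\mathfrak C$, we have $\sum_i\sigma_{H_i}(\mathrm{ev}_t,0)=\langle\mathrm{ev}_t,z(t)\rangle$, and the faces exposed by $(\mathrm{ev}_t,0)$ have sum $\{z(t)\}\times S((P_k(t))_k)$.*

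(ii) *If $\xi\le0$ on every $P_k(t)$, then $\sum_i\sigma_{H_i}(\xi_0,\xi)<\infty$ for all $\xi_0$.*

*Proof.* Include in $H$ all the segments $[0,(\ell_{\alpha\beta},0)]$. For each $k$, choose $m\ge1$ such that $P_k$ has a constant value $P_k(I)$ on each construction interval $I$ of length $3^{-m}$. For each such $I$, include the set

$$[0,(\eta_kb_I,P_k(I))]\qquad\text{if }c=3,$$

$$\operatorname{co}\Big(\{(0,0),\,(2\eta_k(s-c_I),0)\}\cup\big(\{\eta_k(s-c_I+3^{-m})\}\times P_k(I)\big)\Big)\qquad\text{if }c=2,$$

where $\eta_k>0$ will be chosen below.

A point $t\in\mathfrak C$ satisfies $|t-c_I|\le\frac12 3^{-m}$ if $t\in I$, and $|t-c_I|\ge\frac32 3^{-m}$ otherwise. In both constructions, the exposed face therefore has a single first component, which is locally constant in $t$. Its second component is $P_k(I)$ if $t\in I$, and $\{0\}$ otherwise.

By (4.1), the first components add up to $\gamma_t+\sum_k\eta_kh_k(t)$, where each $h_k$ is locally constant and hence Lipschitz on $\mathfrak C$. Choose the $\eta_k$ so small that $h=\sum_k\eta_kh_k$ is $\epsilon_0$-Lipschitz and the first components of all the vertices are absolutely summable. Both assertions follow. □

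**Lemma 4.3.** *A model of rank $j$ in $\mathbb R^d$ yields a model of rank $j+1$ in $\mathbb R^{c+d}$, for the same $c$.*

*Proof.* Let $K,w,V$ describe the given model. Apply Lemma 4.2 to the points

$$P_m(t)=w(J_{m-1}(t))-w(J_m(t)).$$

Since $w$ is Lipschitz and $J_m(t)$ increases, their series converges absolutely, with sum $w(0)-w(J(t))$.

Let $K'$ consist of the terms of $H$ and the sets $\{0\}\times K_i$, and put $w'(t)=(z(t),w(0))$. Then (M1) holds. By Lemma 2.3,

$$w'(t)\in S(K')\iff w(J(t))\in S(K)\iff t\in A_{j+1}.$$

Every $\xi\in V$ is nonpositive on the points $P_m(t)$. Thus (M3) holds with $V_0\times V$, by (4.2) and Lemma 4.2(ii). □

It remains to start the induction.

### 4.1. Hinge type.

**Proposition 4.4.** *For $c=3$ and every $j\ge1$, there is a model of rank $j$ in $\mathbb R^{3j}$.*

*Proof.* By Lemma 4.3 it suffices to treat $j=1$. For $I=I_m(t)$, put $\delta_I=J_m(t)-J_{m-1}(t)\ge0$; this depends only on $I$. Let $b_t(s)=-(s-t)^2$, and define

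$$h(t)=\sum_{m\ge1}\delta_{I_m(t)}\,b_{I_m(t)}+(1-J(t))\,b_t .$$

This map is Lipschitz. Indeed, let $m$ be the first index with $I_m(t)\ne I_m(t')$, so that $|t-t'|\ge3^{-m}$. Since $\|b_{I_l(t)}-b_t\|=O(3^{-l})$ uniformly,

$$h(t)-h(t')=(1-J_{m-1}(t))(b_t-b_{t'})+O(3^{-m})=O(|t-t'|).$$

Choose $\epsilon>0$ such that $\epsilon h$ is $\epsilon_0$-Lipschitz. Let $K$ consist of the segments $[0,\ell_{\alpha\beta}]$ and $[0,\epsilon\delta_Ib_I]$, and put $w(t)=\gamma_t+\epsilon h(t)$. The faces exposed by $\mathrm{ev}_t$ are points. They are absolutely summable, with sum

$$w(t)-\epsilon(1-J(t))\,b_t.$$

Since $b_t(t)=0$, this proves (M1). Since $b_t\ne0$, Lemma 2.3 shows that $w(t)\in S(K)$ exactly when $J(t)=1$. Finally, (M3) holds with $V=V_0$. □

### 4.2. Polyhedral type.

**Proposition 4.5.** *For $c=2$ and every $d\ge3$, there is a model of rank $\lfloor d/2\rfloor$ in $\mathbb R^d$.*

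*Proof.* By Lemma 4.3 it suffices to treat $d=3$ and $d=4$. For $d=3$, apply Lemma 4.2 to the real numbers $P_m(t)=J_m(t)-J_{m-1}(t)$. The system $H$, with $w(t)=(z(t),1)$ and $V=V_0\times(-\infty,0)$, is a model of rank $1$.

For $d=4$, we encode $A_2$ by attainment in a fractional knapsack problem. Write $A_2=\bigcap_k\bigcup_lF_{k,l}$ with $F_{k,l}$ closed, and put

$$\nu_{k,m}(t)=\min\big(\{l:I_m(t)\cap F_{k,l}\ne\emptyset\}\cup\{m\}\big).$$

These functions are locally constant in $t$ and nondecreasing in $m$. Moreover, $t\in A_2$ if and only if $\nu_k=\lim_m\nu_{k,m}(t)$ is finite for every $k$.

An *item* is a nonempty finite sequence $\tau$ of positive integers, and its capacity is $2^{-|\tau|}$, where $|\tau|$ is its length. Let $\tau$ precede $\tau'$ if it is a proper initial segment of $\tau'$, or if it has the larger entry at their first difference. This variant of the Kleene–Brouwer order is a countable linear order. We may therefore assign unit prices $\theta_\tau\in(0,1)$ that increase strictly along it.

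The items available at stage $m$ are

$$(\nu_{1,l}(t),\dots,\nu_{k,l}(t)),\qquad 1\le k\le l\le m,$$

together with a reserve item of capacity $1$ and price $1$, available from stage $0$. A *filling* takes nonnegative amounts of items, within their capacities, with total amount $1$. Let $\mu_m(t)$ be the least cost of a filling at stage $m$. It is locally constant, and $\mu_0=1$. It decreases to the infimum $\mu(t)$ over fillings by all items that ever become available, because the tail of a filling can be moved to the reserve.

We claim that $\mu(t)$ is attained exactly when $t\in A_2$. Suppose first that all $\nu_k$ are finite. The initial segments of $(\nu_1,\nu_2,\dots)$ become available and have total capacity $1$. Every other available sequence has a smaller entry at its first difference from $(\nu_1,\nu_2,\dots)$, so it is more expensive than all these segments. Taking all of them in full is optimal.

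Suppose instead that $k$ is the first index with $\nu_k=\infty$. The initial segments of $(\nu_1,\dots,\nu_{k-1})$ have total capacity less than $1$, so any filling uses some other item $\tau$. Infinitely many items $(\nu_1,\dots,\nu_{k-1},M)$ become available, and all but finitely many are cheaper than $\tau$. They all have capacity $2^{-k}$, so one of the cheaper ones is not full. Transferring a small amount to it lowers the cost. This proves the claim.

Now apply Lemma 4.2 to the following countable family of locally constant maps, with values in $\mathbb R^2_+$:

- the constant segment $[0,(1,1)]$;
- for each $\tau$ and $m\ge1$, the segment $[0,2^{-|\tau|}(1,\theta_\tau)]$ if $\tau$ first becomes available at stage $m$, and $\{0\}$ otherwise;
- for each $m\ge1$, the point $(0,\mu_{m-1}(t)-\mu_m(t))$.

The points add up to $(0,1-\mu(t))$. Hence the whole sum contains $(1,1)$ exactly when some filling has cost $\mu(t)$. By Lemma 2.3, the system $H$, with $w(t)=(z(t),1,1)$ and $V=V_0\times(-\infty,0)^2$, is a model of rank $2$. □

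### 4.3. The extremal families.

**Theorem 4.6.** *The bounds of Theorem 3.5 cannot be lowered for $S$ or $E$ when $n\ge2$, nor for $\varphi$ when $n\ge3$. This remains true if $\operatorname{int}\operatorname{dom}f\ne\emptyset$ and all $f_i$ are nonnegative. For $c=2$, each $f_i$ can be a maximum of at most four affine functions.*

*Proof.* Propositions 4.4 and 4.5, after adding zero coordinates if necessary, give a model of rank $\lfloor d/c\rfloor$ in every $\mathbb R^d$ with $d\ge3$.

First take $d=n+1$ and $j=\lfloor d/c\rfloor$. Identify $\mathbb R^d$ with $\mathbb R^n\times\mathbb R$, taking as last coordinate the negative of the constant coefficient of the first polynomial. Then $(\mathrm{ev}_t,0)$ takes the form $(x_t,-1)$. Define

$$f_i(x)=\sigma_{K_i}(x,-1).$$

These functions are nonnegative and of the required type, and $\operatorname{epi}f_i^*=K_i+R$. Their sum $f$ is convex and lower semicontinuous. By (M3), it is finite on a nonempty open set.

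Write $w(t)=(y(t),\rho(t))$. Since $A_j$ is dense and $w$ is continuous, (M2) gives $w(t)\in\overline{S(K)}\subseteq\operatorname{epi}f^*$ for every $t$. On the other hand, (M1) says that $f(x_t)=\langle y(t),x_t\rangle-\rho(t)$. Thus $\rho(t)=f^*(y(t))$.

The functional $(x_t,-1)$ exposes the same face in $K_i+R$ as in $K_i$. By Lemma 2.3 and (2.2),

$$y(t)\in E\iff w(t)\in S\iff t\in A_j.$$

By Lemma 4.1, neither $E$ nor $S$ is $\Sigma^0_{j+1}$. In particular, neither has class $j$.

For the dual value, take $d=n$, $j=\lfloor n/c\rfloor$ and $f_i=\sigma_{K_i}$. Then $V\subseteq\operatorname{dom}f$ and $\varphi=\delta_{S(K)}$. The set $\{\varphi<1\}$ has preimage $A_j$ under $w$, so $\varphi$ does not have class $j$. □

The summability hypothesis (B1) of [7, Corollary 4.5] thus admits no relaxation of the following kind.

**Corollary 4.7.** *Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(0)=0$ and $\omega(s)=o(s)$ as $s\downarrow0$. The hinge families in Theorem 4.6 can be chosen with $\sum_i\omega(\|a_i\|+|r_i|)<\infty$.*

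*Proof.* Replace $f_i$ by $m_i$ copies of $f_i/m_i$. This leaves $f$ unchanged. By Remark 2.1 it also leaves $S$ unchanged, and hence $\varphi$ and $E$. Since $m\,\omega(s/m)\to0$, sufficiently large $m_i$ give the assertion. □

## 5. Application to the KKT theory.

Let $g_1,g_2,\dots$ be real-valued convex functions on $\mathbb R^n$, and fix a feasible point $\bar x$ of the programs

$$\min\ -\langle x^*,x\rangle\qquad\text{s.t.}\quad g_i(x)\le0\quad(i\in\mathbb N).$$

Optimality of $\bar x$ is a closed condition on $x^*$, and [7, Theorem 5.2] derives approximate multipliers from it. Consider instead the set $G$ of those $x^*$ that satisfy the exact conditions

$$x^*={\sum_i}^*\lambda_ix_i^*,\qquad x_i^*\in\partial g_i(\bar x),\qquad0\le\lambda_i\le1,\qquad\lambda_ig_i(\bar x)=0.$$

These are the termwise optimality conditions for the penalty $\sum_i\max\{g_i,0\}$.

**Theorem 5.1.** *The set $G$ has class $\lfloor n/3\rfloor+1$ if the $g_i$ are affine, and class $\lfloor n/2\rfloor+1$ if they are definable. Both bounds are sharp for $n\ge3$, the second already for polyhedral constraints.*

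*Proof.* We have $G=S(K)$, where $K_i=\operatorname{co}(\{0\}\cup\partial g_i(\bar x))$ for active constraints and $K_i=\{0\}$ for the others. The bounds follow from (2.1) and Propositions 3.2 and 3.4.

For sharpness, take $\bar x=0$ and a model $K$ of rank $\lfloor n/c\rfloor$ in $\mathbb R^n$. Put $g_i=\langle a_i,\cdot\rangle$ if $c=3$ and $K_i=[0,a_i]$, and put $g_i=\sigma_{K_i}$ if $c=2$. Then $G=S(K)$, and (M2) and Lemma 4.1 apply. □

Thus, even for linear constraints, there is no number $k$ such that $G$ can be obtained in every dimension from open and closed sets by $k$ rounds of countable unions and intersections.
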